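\documentclass[aip,jmp,amsmath,amssymb,reprint,onecolumn]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\z}{\mathsf{z}}
\newcommand{\smin}{s_{\min}}

\begin{document}

\title{Weakly confined superpositions of plane waves in high dimensions:\\ the value of the deepest minimum, and the hardness of locating it under lattice assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the landscape $\cH(x)=\frac{\mu}{2}|x|^2+\sum_{l=1}^M[1-\cos(k_l\cdot x+\theta_l)]$, $x\in\R^N$, formed by $M=\alpha N$ plane waves of unit amplitude with Gaussian wavevectors and uniform phases. The ratio $\alpha>1$ is fixed and the confinement is weak: $N^{-1}\le\mu\le(\log N)^{-C}$ for a large constant $C$. In this regime we prove that (i) the one-step replica symmetry breaking formula gives the total ground-state energy up to an additive error that tends to zero, and (ii) any algorithm that finds, with inverse polynomial probability, a direction of non-vanishing overlap with the ground state also solves continuous learning with errors. Under the subexponential learning with errors assumption, no polynomial-time algorithm can therefore find such a direction. For $\mu=N^{-\eta}$ with $0<\eta\le1$, worst-case quantum hardness of approximate shortest vector problems suffices. The link between (i) and (ii) is a comparison, with only polynomial loss, between the ground state of the unplanted landscape and the signal in an explicit planted model.
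\end{abstract}

\maketitle

\section{Introduction}

Two questions drive the study of high-dimensional random landscapes: how deep is the global minimum, and can it be found \cite{RF}? Spin glass theory has powerful tools for the first. For the second, one expects a sufficiently rugged landscape to defeat every efficient algorithm, but most of the rigorous evidence concerns restricted classes, such as algorithms that depend on the disorder in a Lipschitz way \cite{HS}. The strongest evidence one can hope for is a reduction from a problem believed to be hard in the worst case \cite{Gam}. The obstacle is that a typical landscape is pure noise, with no evident place in which to hide a hard problem.

In this article we answer both questions for a weakly confined superposition of plane waves,
\be
\cH(x)=\frac{\mu}{2}|x|^2+\sum_{l=1}^M\phi(k_l\cdot x+\theta_l),\qquad \phi(u)=1-\cos u,\qquad x\in\R^N. \label{H}
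\ee
The wavevectors $k_l$ are the rows of an $M\times N$ matrix $K$ with independent ${\cal N}(0,1/N)$ entries. The phases $\theta_l$ are uniform modulo $2\pi$, independent of each other and of $K$. We write $\Q$ for the law of $(K,\theta)$.

Landscapes of this kind were introduced by Lacroix-A-Chez-Toine, Belga Fedeli and Fyodorov \cite{LBF}. Lacroix-A-Chez-Toine and Fyodorov \cite{LF} then computed annealed complexities for general stationary wave profiles. They also derived a Parisi-type formula for the ground-state energy by the replica method, and asked for a rigorous treatment. Up to the additive constant $M$, Eq.~\eqref{H} is the unit-amplitude example whose phase diagram they work out. We consider it in the regime
\be
\alpha=\frac MN\ \hbox{ in a fixed compact subset of }(1,\infty),\qquad \frac1N\le\mu\le(\log N)^{-C_0}, \label{regime}
\ee
where $C_0$ is a large constant depending on the compact set. The number of waves is proportional to the dimension, as in Ref.~\onlinecite{LF}. The curvature, which is fixed there, here tends to zero, although a power of $\log N$ is enough.

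Let us place this among earlier results. Variational formulae for the free energy of non-convex perceptrons, which are close relatives of \eqref{H}, have recently been proved \cite{OAI,CM}. Trivialisation and algorithmic thresholds have been studied for related empirical risks \cite{MS,MZ}. These works concern the leading order in $N$ at fixed parameters. Control of the ground state on the scale of individual low-lying minima is known for the pure spherical $p$-spin model \cite{SZ}, which is a Gaussian field.

On the computational side, evaluating the Sherrington--Kirkpatrick partition function exactly is hard on average \cite{GK}. The closest result to ours is due to Vafa and Vaikuntanathan \cite{VV}, who reduce worst-case lattice problems to the symmetric binary perceptron. Their proof needs the number of variables to be a large power of the number of constraints, and they leave the proportional setting of that model open. Bruna, Regev, Song and Tang \cite{BRST} introduced a continuous version, CLWE, of Regev's learning with errors (LWE) problem \cite{Reg}. It has been used to prove the hardness of many \emph{planted} problems, including learning a periodic neuron \cite{SZB}. The use of subexponential hardness to reach polylogarithmic parameters also comes from that literature \cite{GVV,Tie}. We know of no earlier reduction of this kind for the ground state of an unplanted smooth landscape with $M$ proportional to $N$.

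Our route is to show that the ground state of a typical landscape could have been planted. This is the idea of quiet planting \cite{AC,KZ}, which has been made very precise for the symmetric binary perceptron \cite{ALS,PX}. Two difficulties arise here. First, planting at a positive temperature weights a basin by its free energy, whereas the ground state is selected by its energy. Second, the comparison may lose only a power of $N$, so a free energy known up to $o(N)$ is of no use.

The article is organised as follows. Section \ref{sec_main} states the results. Section \ref{sec_first} bounds the mean number of deep minima, and section \ref{sec_second} shows that the resulting bound on the depth is attained. Section \ref{sec_plant} constructs the planted model, and section \ref{sec_red} gives the reduction. Section \ref{sec_conc} lists some open questions. Four technical lemmas are proved in the appendices.

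\section{Summary of the main results}\label{sec_main}

All statements refer to the model \eqref{H} in the regime \eqref{regime}, with $N$ sufficiently large. We write $\gamma_\tau$ for the centred Gaussian density with covariance $\tau I$, in any dimension, and $\z,\z'$ for independent standard normal variables.

\subsection{Value of the deepest minimum}

For $\beta,\chi>0$ define
\begin{gather}
\phi_\chi(y)=\min_{u\in\R}\Big[\phi(u)+\frac{(u-y)^2}{2\chi}\Big],\qquad
J(\beta,\chi)=\int_{-\pi}^{\pi}e^{-\beta\phi_\chi(y)}\frac{dy}{2\pi},\\
\Phi(\beta,\chi)=\frac{\mu\chi-1-\log(\mu\chi)}{2}+\alpha\log J(\beta,\chi).
\end{gather}
Set $\chi_0=1/(\alpha-1)$ and $\beta_0=\frac{e(1+\chi_0)}{2\pi}(e\mu\chi_0)^{-1/\alpha}$, and let
\be
e_*=\max_{(\beta,\chi)\in{\cal R}}\Big[-\frac{\Phi(\beta,\chi)}{\beta}\Big],\qquad {\cal R}=[\beta_0/2,2\beta_0]\times[\chi_0/2,2\chi_0]. \label{estar}
\ee
To leading order, $e_*\sim\pi\big((\alpha-1)/e\big)^{1-1/\alpha}\mu^{1/\alpha}$.

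\begin{theorem}\label{thm_value}
In the regime \eqref{regime}, for every $a>0$ there is a constant $C$ such that, with $\Q$-probability at least $1-N^{-a}$,
\be
\Big|\min_x\cH(x)-Ne_*\Big|\le C\mu^{1/\alpha}\log N .
\ee
\end{theorem}

The left-hand side is not divided by $N$, and the right-hand side tends to zero.

\medskip
\noindent{\bf Remark.} Put $m=\beta$ and $\mu+ml=1/\chi$ in the one-step replica symmetry breaking (1RSB) expression of Ref.~\onlinecite{LF} for the ground-state energy. Completing the square gives $-\Phi/\beta$, except that the uniform average in $J$ is replaced by a Gaussian average of variance $(1-\mu\chi)/(\beta\mu)$. In the regime \eqref{regime} the difference is smaller than every power of $1/N$. Thus $e_*$ is their 1RSB value.

\subsection{The deepest minimum as a planted configuration}

Call $x$ a \emph{low point} if $\cH(x)\le\min\cH+\mu^{1/\alpha}\log N$. In particular, the ground state is a low point.

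Given $\beta>0$ and a probability density $f$ on $\R$, the \emph{planted law} is defined as follows. Draw independently $K$, a point $x^*$ with density $\gamma_{1/(\beta\mu)}$, and $v_1,\dots,v_M$ with density $f$. Set
\be
\theta_l=\beta^{-1/2}v_l-k_l\cdot x^*\pmod{2\pi}. \label{planted}
\ee
The joint law of $(K,\theta,x^*)$ is then $\Q(dK,d\theta)\,{\cal W}(dx^*)$, where
\be
{\cal W}(dx^*)=\gamma_{1/(\beta\mu)}(x^*)\prod_{l=1}^M\Big[2\pi\sqrt\beta\sum_{n\in\mathbb Z}f\big(\sqrt\beta\,(k_l\cdot x^*+\theta_l+2\pi n)\big)\Big]dx^*. \label{W}
\ee

\begin{theorem}\label{thm_plant}
In the regime \eqref{regime} there are $\beta\in[\beta_0/2,2\beta_0]$, computable in polynomial time, and a probability density $f_0$, samplable in polynomial time, such that $f=f_0*\gamma_{1/2}$ has the following property. For every $a>0$ there is $C$ such that, with $\Q$-probability at least $1-N^{-a}$, every low point $x$ satisfies
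\be
{\cal W}\big(\{x^*:|x^*-x|\le C\mu^{1/(2\alpha)}\sqrt N\}\big)\ge N^{-C}.
\ee
\end{theorem}

The radius of this ball is smaller than the typical $|x^*|$ by a factor of order $\sqrt\mu$. The density $f$ is not the Boltzmann weight of $\phi$. It is obtained from the Boltzmann weight of $\phi_\chi$ by running the heat equation backwards.

\subsection{Hardness of locating the deepest minimum}

In the problem ${\rm CLWE}(n,\omega,\sigma)$ one receives independent samples $(a_l,b_l)$, where $a_l$ is a standard Gaussian vector in $\R^n$. The task is to distinguish two cases. In the structured case, $b_l=\omega\,a_l\cdot w+\sigma\z_l$ modulo $2\pi$, with independent standard normal $\z_l$ and a uniformly random unit vector $w$ common to all samples. In the uniform case, $b_l$ is uniform modulo $2\pi$ and independent of $a_l$. The advantage of a test is the difference between its acceptance probabilities in the two cases. As is customary for this problem, real numbers are handled to polynomially many bits.

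Fix $\epsilon>0$. We say that an algorithm with input $(K,\theta)$ \emph{succeeds} if it outputs a unit vector ${\bf n}$ such that $|{\bf n}\cdot x|\ge\epsilon|x|$ for some low point $x$. This asks for much less than finding the ground state.

\begin{theorem}\label{thm_hard}
Fix $a,\epsilon>0$. There are $c,C>0$ such that the following holds in the regime \eqref{regime}. Suppose that an algorithm succeeds with probability at least $N^{-a}$ under $\Q$, and that
\be
n\le\sqrt N,\qquad 0\le\omega\le c\,\mu^{-(\alpha-1)/(2\alpha)},\qquad 0\le\sigma\le c\,\mu^{1/(2\alpha)}. \label{params}
\ee
Then ${\rm CLWE}(n,\omega,\sigma)$ has a test of advantage at least $N^{-C}$ that uses $M$ samples, one call to the algorithm, and additional time polynomial in $N$.
\end{theorem}

Theorems \ref{thm_value}--\ref{thm_hard} are unconditional. To draw consequences we use the theorem of Bruna, Regev, Song and Tang \cite{BRST}, in the following case. For fixed $b>0$, a polynomial-time test of inverse polynomial advantage for ${\rm CLWE}(n,n,n^{-b})$ gives polynomial-time quantum algorithms for the shortest vector problems GapSVP and SIVP, within a polynomial factor, on \emph{every} $n$-dimensional lattice. We also consider the following hypothesis.

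\begin{quote}
(S) For every $b>0$ there is $\delta>0$ such that, for all large $n$, no circuit of size $2^{n^\delta}$ has advantage $2^{-n^\delta}$ for ${\rm CLWE}(n,n,n^{-b})$.
\end{quote}

By the reduction of Gupte, Vafa and Vaikuntanathan \cite{GVV}, (S) follows from the standard assumption that LWE with polynomial modulus and inverse polynomial noise rate is subexponentially hard.

\begin{corollary}
Fix $\bar\alpha>1$ and $a,\epsilon>0$, and let $M=\lfloor\bar\alpha N\rfloor$.
\begin{enumerate}
\item[(i)] Let $\mu=N^{-\eta}$ with fixed $0<\eta\le1$. Suppose that a polynomial-time algorithm succeeds with probability at least $N^{-a}$ for all large $N$. Then worst-case GapSVP and SIVP can be approximated within a polynomial factor in quantum polynomial time.
\item[(ii)] Assume {\rm (S)}. There is $C_1=C_1(\bar\alpha)$ such that, if $N^{-1}\le\mu\le(\log N)^{-C_1}$, every randomised polynomial-time algorithm succeeds with probability less than $N^{-a}$ for all large $N$.
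\end{enumerate}
\end{corollary}

\section{Mean number of deep minima}\label{sec_first}

\subsection{Conventions}

Put $L=\log N$, $\ell=L/\sqrt{\beta_0}$ and $\cC=[-\ell,\ell]^M$. We have $\beta_0\le CN$, and a large $C_0$ makes both $\beta_0$ and $1/\ell$ larger than any prescribed power of $L$. Constants $c,C>0$ may change from line to line. We write $A\lesssim B$ for $A\le N^CB$, and $A\approx B$ if also $B\lesssim A$. A quantity is \emph{negligible} if it is smaller in modulus than every power of $1/N$.

Let $\smin$ be the least singular value of $K$. We use the standard Gaussian bounds
\be
\Pr(\smin\le t)\le(Ct)^{M-N},\qquad \E(1+\|K\|)^{pN}\le C_p^N,\qquad \E\det(K^TK)^{-p}\le C_p^N, \label{rmt}
\ee
for $t>0$ and fixed $p>0$. The first is in Ref.~\onlinecite{CD}. The second follows from Gaussian concentration, and the third from writing the determinant as a product of independent chi-square variables. In particular $c\le\smin\le\|K\|\le C$ with probability at least $1-e^{-N}$.

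Near the origin $\phi_\chi(y)=y^2/(2(1+\chi))+O(y^4)$, and $\phi_\chi(y)\ge cy^2$ on $[-\pi,\pi]$. Hence, uniformly on ${\cal R}$,
\be
\Phi(\beta,\chi)=-\frac\alpha2\log\frac{e\beta}{\beta_0}+\frac\alpha2\log\frac{1+\chi}{1+\chi_0}-\frac12\log\frac{\chi}{\chi_0}+o(1). \label{Phias}
\ee
Let $\Phi(\beta)$ be the minimum of $\Phi(\beta,\chi)$ over $\chi\in[\chi_0/2,2\chi_0]$. By \eqref{Phias}, every minimiser is $\chi_0+o(1)$. Let $\beta_*$ be an optimal $\beta$ in \eqref{estar}. Then $\beta_*\sim\beta_0$, $e_*\sim\alpha/(2\beta_0)$, and
\be
\Phi(\beta)\ge-\beta e_*\quad\hbox{on }[\beta_0/2,2\beta_0],\qquad \Phi(\beta_*)=-\beta_*e_*. \label{legendre}
\ee

We shall compare $\phi$ with a single convex well $\psi$, defined on $\R$ by
\be
\psi(0)=\psi'(0)=0,\qquad \psi''(u)=\cos(\min(|u|,\ell)).
\ee
Thus $\psi=\phi$ on $[-\ell,\ell]$, $\psi''\ge\phi''$ on $[-\pi,\pi]$, and $\cos\ell\le\psi''\le1$. Scalar functions act on vectors coordinatewise.

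\subsection{Determinants}

\begin{lemma}\label{lem_conc}
Let $F(K)$ be continuously differentiable, with $\|\nabla F\|_{\rm HS}^2\le CN/(\mu+\smin^2)$. Then $\E e^{p(F-\E F)}\le C_p$ for every fixed real $p$.
\end{lemma}

\begin{proof}
Pisier's inequality \cite{Pis} states that $\E e^{G-\E G}\le\E e^{\pi^2|\nabla G|^2/8}$ for a Lipschitz function $G$ of a standard Gaussian vector. Apply it to the entries of $\sqrt NK$. By \eqref{rmt} and $\mu\ge1/N$, the expectation in the lemma is at most $e^{Cp^2/t^2}+e^{Cp^2N}(Ct)^{M-N}$. Take for $t$ a small constant depending on $p$.
\end{proof}

For $u\in\R^M$ and $q>0$ let $S={\rm diag}\,\psi''(u)$ and
\be
\Delta(u,K)=\det(\mu I+K^TSK),\qquad D_q(u)=\frac{e^{N(\mu q-1)}}{q^N}\prod_{l=1}^M(1+q\psi''(u_l)),\qquad D(u)=\min_{q>0}D_q(u).
\ee
Note that $D\le D_1\le C^N$. A \emph{contraction} of $K$ is a matrix $K'=(I-\kappa\hat g\hat g^T)K$, where $\kappa\in[0,1]$ and the unit vector $\hat g\in\R^M$ are deterministic. The next lemma is proved in Appendix \ref{app_det}.

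\begin{lemma}\label{lem_det}
For every fixed real $p$ we have $\E\big(\Delta(u,K')/D(u)\big)^p\lesssim1$, uniformly in $u$ and in the contraction $K'$.
\end{lemma}

Contractions enter through a Gaussian identity. For $g\in\R^M$, $\tau\ge0$ and any function $\Gamma\ge0$,
\be
\E\Big[\Gamma(K)\int\gamma_\tau(\mu x+K^Tg)\,e^{-\beta\mu|x|^2/2}dx\Big]
=\mu^{-N/2}\Big(\mu+\beta\tau+\frac{\beta|g|^2}{N}\Big)^{-N/2}\E\,\Gamma(K'). \label{gauss}
\ee
Here $\gamma_0$ is the Dirac mass, and $K'$ is a contraction along $g$ that does not depend on $\Gamma$. Indeed, the $x$-integral equals $(\mu(\mu+\beta\tau))^{-N/2}\exp[-\beta|K^Tg|^2/(2(\mu+\beta\tau))]$, and this weight only reduces the variance of $K^Tg$.

\subsection{The Kac--Rice bound}

Let $(\varphi,\Omega)$ be either $(\phi,[-\pi,\pi]^M)$ or $(\psi,\R^M)$. Define a measure on $\Omega$ by
\be
\cM^\varphi_\beta(du)=\mu^{-N/2}\Big(\mu+\frac{\beta|\varphi'(u)|^2}{N}\Big)^{-N/2}e^{-\beta\sum_l\varphi(u_l)}D(u)\frac{du}{(2\pi)^M}.
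\ee
Its mass is evaluated in Appendix \ref{app_lap}.

\begin{lemma}\label{lem_lap}
In both cases, uniformly in $\beta\in[\beta_0/2,2\beta_0]$, we have $\cM^\varphi_\beta(\Omega)\approx e^{N\Phi(\beta)}$, and $e^{-N\Phi(\beta)}\cM^\varphi_\beta(\Omega\setminus\cC)$ is negligible.
\end{lemma}

For $x\in\R^N$ let $u(x)$ be $Kx+\theta$ reduced to $[-\pi,\pi)^M$. Through $x=-K^T\sin u/\mu$, the critical points of $\cH$ correspond to the solutions $u$ of
\[
u+KK^T\sin u/\mu=\theta\pmod{2\pi}.
\]
The Jacobian of the left-hand side is $\mu^{-N}\det\nabla^2\cH(x)$. At a local minimum $0\preceq\nabla^2\cH\preceq\mu I+K^TSK$, so this Jacobian lies between $0$ and $\mu^{-N}\Delta$. The area formula and \eqref{gauss} with $\tau=0$ give, for $\Gamma\ge0$,
\be
\E\sum_{x\ {\rm local\ minimum}}e^{-\beta\cH(x)}\,\Gamma(u(x),K)\le\int\E\Big[\frac{\Delta(u,K')}{D(u)}\Gamma(u,K')\Big]\cM^\phi_\beta(du), \label{KR}
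\ee
where the contraction depends on $u$.

Take $\Gamma=1$ and $\beta=\beta_*$. Lemmas \ref{lem_det} and \ref{lem_lap} and Eq.~\eqref{legendre} yield $\E e^{-\beta_*(\min\cH-Ne_*)}\lesssim1$. Markov's inequality now gives the lower bound on $\min\cH$ in Theorem \ref{thm_value}.

\section{Existence of a minimum at the predicted depth}\label{sec_second}

We first unwrap the phases, and estimate the volume of those $\theta\in\R^M$ for which a single well is deep enough. We then show that the translates of this set by $2\pi\mathbb Z^M$ cover almost all phases.

\subsection{Volume for a single well}

For $\theta\in\R^M$ define
\be
\cH^0_\theta(x)=\frac\mu2|x|^2+\sum_l\psi(k_l\cdot x+\theta_l),\qquad \cE(\theta)=\min_x\cH^0_\theta(x),
\ee
and let
\be
V(E)=\frac{{\rm vol}\{\cE\le E\}}{(2\pi)^M},\qquad \cZ(\beta)=\int e^{-\beta\cE(\theta)}\frac{d\theta}{(2\pi)^M}.
\ee

\begin{lemma}\label{lem_vol}
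{\rm (a)} For every fixed real $p$, $\E\big(\cZ(\beta)e^{-N\Phi(\beta)}\big)^p\lesssim1$, uniformly in $\beta\in[\beta_0/2,2\beta_0]$.

{\rm (b)} For every $a>0$ there is $C_a$ such that, for any deterministic sequence $h=O(L)$ and all large $N$, we have $V(Ne_*+h/\beta_*)\ge N^{-C_a}e^h$ with probability at least $1-N^{-a}$.
\end{lemma}

\begin{proof}
(a) Let $x$ minimise $\cH^0_\theta$, and put $u=Kx+\theta$ and $g=\psi'(u)$. Then $\mu x=-K^Tg$. The map $u\mapsto\theta=u+KK^Tg/\mu$ is a diffeomorphism of $\R^M$ with Jacobian $\mu^{-N}\Delta$. By \eqref{gauss}, Lemma \ref{lem_det} with $p=\pm1$, and Lemma \ref{lem_lap},
\[
\E\cZ(\beta)=\int\E\big[\Delta(u,K')/D(u)\big]\,\cM^\psi_\beta(du)\approx e^{N\Phi(\beta)}.
\]
It remains to check that Lemma \ref{lem_conc} applies to $\log\cZ(\beta)$.

Let $\langle\cdot\rangle$ denote the average over $\theta$ with weight $e^{-\beta\cE}$. Then $\nabla_K\log\cZ=-G$, where $G=\beta\langle gx^T\rangle$. We have
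\[
\nabla\cE=g,\qquad \nabla^2\cE=(S^{-1}+KK^T/\mu)^{-1},\qquad \partial u/\partial\theta=S^{-1}\nabla^2\cE .
\]
Integration by parts gives
\be
\beta\langle g\theta^T\rangle=I,\qquad \Sigma:=\beta\langle gg^T\rangle=\langle\nabla^2\cE\rangle\preceq(I+KK^T/\mu)^{-1}. \label{ibp}
\ee
Since $G=-\Sigma K/\mu$ and $K^T\Sigma^2K\preceq K^T\Sigma K\preceq\mu I$, we get $\|G\|\le\mu^{-1/2}$.

For a second bound we use the Brascamp--Lieb inequality \cite{BL}, ${\rm Var}\,F\le\langle\nabla F^T(\beta\nabla^2\cE)^{-1}\nabla F\rangle$. As $\cE$ is even and $u$ is odd in $\theta$, it gives
\[
\beta\langle uu^T\rangle\preceq\langle S^{-1}\nabla^2\cE\,S^{-1}\rangle\preceq2I.
\]
By \eqref{ibp}, $GK^T=\beta\langle gu^T\rangle-I$, which has norm at most $3$ by Cauchy--Schwarz. Hence $\|G\|\le3/\smin$. Since $\|G\|_{\rm HS}^2\le N\|G\|^2$, Lemma \ref{lem_conc} applies.

(b) Apply (a) with $p=-1$ at $N$ equally spaced values of $\beta$, including the endpoints. Use \eqref{legendre}, the monotonicity of $\cZ$, and $e_*=O(1/\beta_0)$. With probability at least $1-N^{-a}$ we obtain
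\be
\cZ(\beta)\ge N^{-C_a}e^{-\beta Ne_*}\qquad\hbox{for all }\beta\in[\beta_0/2,2\beta_0]. \label{Zlow}
\ee
Since $\cE$ is convex, $V^{1/M}$ is concave on $[0,\infty)$ by the Brunn--Minkowski inequality. Also, $\cE$ lies between $\cos\ell$ times a quadratic form and the form itself. So $V(E)^{1/M}=(1+o(1))c_K\sqrt E$ for some $c_K>0$, with an error uniform in $E$ and $K$. A tangent line to $V^{1/M}$ at $E=Ne_*+h/\beta_*$ therefore gives
\[
V(E')\le V(E)\Big(1+\frac{b(E'-E)}{M}\Big)_+^M\quad\hbox{for all }E',\qquad b=(1+o(1))\frac{M}{2E}=(1+o(1))\beta_*.
\]
Using $\int(1+t/M)_+^Me^{-t}dt=e^MM!/M^M\le3\sqrt M$, we find
\[
\cZ(b)=b\int V(E')e^{-bE'}dE'\le3\sqrt M\,V(E)\,e^{-bE}.
\]
With \eqref{Zlow} this gives $V(E)\ge N^{-C_a-1}e^{(1+o(1))h}\ge N^{-C_a-2}e^h$.
\end{proof}

\subsection{A smoothed count of deep minima}

In the rest of this section $\beta=\beta_*$, $h=BL$ and $E_1=Ne_*+h/\beta$, where the constant $B$ will be chosen last. The constants $C$, $C_a$ and $C_p$ do not depend on $B$. Put $\tau=1/(\beta N)$ and
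\begin{gather}
W(x,u)=D(u)\,{\bf 1}\Big\{u\in\cC,\ \frac\mu2|x|^2+\sum_l\psi(u_l)\le E_1\Big\},\\
y(\theta)=\int\gamma_\tau(\nabla\cH^0_\theta(x))\,W(x,Kx+\theta)\,dx,\qquad Y=\sum_{n\in\mathbb Z^M}y(\theta+2\pi n).
\end{gather}
Since $\psi=\phi$ on $[-\ell,\ell]$, the inequality $Y>0$ implies $\min\cH\le E_1$. The conditional mean of $Y$ is
\be
X=\E[Y\mid K]=\iint\gamma_\tau(\mu x+K^T\psi'(u))\,W(x,u)\,\frac{dx\,du}{(2\pi)^M}. \label{X}
\ee

The map $x\mapsto\zeta=\nabla\cH^0_\theta(x)$ is a diffeomorphism with Jacobian $\Delta$. Regard $x$ and $u=Kx+\theta$ as functions of $(\theta,\zeta)$. Let $\fm$ be the measure $(2\pi)^{-M}d\theta\,\gamma_\tau(\zeta)d\zeta$ restricted to $\{\cH^0_\theta(x)\le E_1\}$. Then $X=\int_{u\in\cC}(D/\Delta)\,d\fm$.

To estimate integrals against $\fm$, return to the variables $(x,u)$ and bound the energy indicator by $e^{\beta(E_1-\cH^0_\theta)}$. Equation \eqref{gauss} and Lemmas \ref{lem_det} and \ref{lem_lap} then show that, for every fixed real $p$,
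\be
\E\int(\Delta/D)^p\,d\fm\le N^{C_p}e^h,\qquad \E\,\fm(u\notin\cC)\ \hbox{ is negligible}. \label{mom}
\ee

The total mass of $\fm$ is at most $V(E_1)$. If $\smin\ge c$, strong convexity gives $\cH^0_\theta(x)\le\cE(\theta)+C|\zeta|^2$. As $|\zeta|^2\le2/\beta$ with probability at least $1/2$, the total mass is then at least $\frac12V(E_1-C/\beta)$. By Cauchy--Schwarz, Lemma \ref{lem_vol}(b), Eq.~\eqref{mom} and Markov's inequality,
\be
X\ge\frac{\fm(u\in\cC)^2}{\int(\Delta/D)\,d\fm}\ge N^{-C_a}e^h\qquad\hbox{with probability at least }1-N^{-a}. \label{Xlow}
\ee
In the other direction, H\"older's inequality gives $X\le V(E_1)^{3/4}\big(\int(D/\Delta)^4d\fm\big)^{1/4}$, and $V(E_1)\le e^{\beta E_1}\cZ(\beta)$. By Cauchy--Schwarz, Lemma \ref{lem_vol}(a) and \eqref{mom},
\be
\E X^2\le N^Ce^{2h}. \label{Xup}
\ee

\subsection{Second moment}

\begin{lemma}\label{lem_var}
$\E(Y-X)^2\le N^Ce^h$.
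\end{lemma}

\begin{proof}
We have $\E(Y-X)^2=\E Y^2-\E X^2$. Write $Y^2$ as a sum and integral over pairs $(n,x)$ and $(n',x')$. Set $u=Kx+\theta+2\pi n$, $g=\psi'(u)$ and $\zeta=\mu x+K^Tg$, and likewise for the primed variables. Put $d=x'-x$. Every pair belongs to one of three classes.

\medskip
\noindent{\it Pairs in the same well: $n=n'$.} By Jensen's inequality in $\zeta$, these contribute at most $\E\int(D/\Delta)^2d\fm\le N^Ce^h$.

\medskip
\noindent{\it Nearby wells: $j=n'-n\ne0$ and $|d|\le L^2\sqrt N$.} Put $\delta=u'-u=Kd+2\pi j$. Since $u,u'\in\cC$, the vector $j$ belongs to
\[
{\cal J}=\{j\in\mathbb Z^M\setminus\{0\}:|j|\le(1+\|K\|)L^2\sqrt M\},\qquad |{\cal J}|\le\big(C(1+\|K\|)L^2\big)^M.
\]
Suppose that $|\zeta|,|\zeta'|\le\ell$ and $\smin\ge\sqrt\ell$. Take the scalar product of $\zeta'-\zeta=\mu d+K^T(g'-g)$ with $d$. We have $(g'-g)\cdot\delta\ge|\delta|^2/2$. Also $|(g'-g)\cdot j|\le2\ell|j|^2$, because $j$ has integer entries. Hence
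\[
\tfrac12|\delta|^2\le4\pi\ell|j|^2+2\ell|d|\le4\pi\ell|j|^2+2\sqrt\ell\,(|\delta|+2\pi|j|),
\]
and so $|\delta|\le C\ell^{1/4}|j|$.

Let ${\cal B}$ be the event that $\smin<\sqrt\ell$, or that some $j\in{\cal J}$ lies within distance $C\ell^{1/4}|j|$ of the range of $K$. We have shown that, outside ${\cal B}$, one of $|\zeta|,|\zeta'|$ exceeds $\ell$. The range of $K$ is a uniform $N$-dimensional subspace, independent of $\|K\|$. The squared distance from a fixed unit vector to it has the law ${\rm Beta}((M-N)/2,N/2)$, so the distance is at most $t$ with probability at most $C^Mt^{M-N}$. A union bound and \eqref{rmt} give
\[
\Pr({\cal B})\le(CL^2)^M\ell^{(M-N)/4}.
\]
The integral over $x'$ in any one well is at most $\Lambda=C^N/\det(K^TK)$, which bounds $D/\Delta$. Its part with $|\zeta'|>\ell$ is at most $\Lambda e^{-cNL^2}$. By symmetry between the two points, the class contributes at most
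\[
\E\big[X\,|{\cal J}|\,\Lambda\,({\bf 1}_{\cal B}+2e^{-cNL^2})\big]\le(\E X^2)^{1/2}(CL^2)^M\big(\Pr({\cal B})^{1/4}+2e^{-cNL^2}\big),
\]
where we used H\"older's inequality and \eqref{rmt}. By \eqref{Xup} this is negligible once $C_0$ is large.

\medskip
\noindent{\it Distant pairs: $q=|d|^2/N>L^4$.} For fixed $x,x',u,u'$ let
\[
\Gamma(K)=\gamma_\tau(\mu x+K^Tg)\,\gamma_\tau(\mu x'+K^Tg'),
\]
and let $\tilde p$ be the density of $Kd$ under the law of $K$ tilted by $\Gamma$. Averaging over $\theta$ and conditioning on $Kd$, we can write the contribution of this class as
\be
\int_{q>L^4}W(x,u)W(x',u')\,\E\Gamma(K)\,\Big[(2\pi)^M\sum_{j\in\mathbb Z^M}\tilde p(u'-u-2\pi j)\Big]\frac{dx\,du\,dx'\,du'}{(2\pi)^{2M}}. \label{far}
\ee
By \eqref{X}, the same integral without the square bracket is at most $\E X^2$.

Under the tilted law the columns of $K$ are independent and Gaussian. The covariance of $Kd$ is $q(I+AA^T)^{-1}$, where $A=\sqrt\beta\,(g,g')$ is an $M\times2$ matrix with entries at most $2L$ in modulus. We use Poisson summation, as in the smoothing argument of Ref.~\onlinecite{MR}. With $q_0=L^4$, the bracket is at most
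\[
1+\sum_{j\ne0}e^{-\frac{q_0}2j^T(I+AA^T)^{-1}j}
=1+\frac{q_0\sqrt{\det(I+A^TA)}}{2\pi}\int_{\R^2}e^{-q_0|t|^2/2}\sum_{j\ne0}e^{-q_0|j-At|^2/2}\,dt .
\]
The prefactor is at most a power of $N$. If $|t|\le1/(12L)$, all entries of $At$ are at most $1/4$ in modulus, and the last sum is at most $(1+Ce^{-q_0/4})^M-1$. For any $t$ that sum is at most $(1+Ce^{-q_0/8})^M\le2$, so the region $|t|>1/(12L)$ contributes $O(e^{-cL^2})$ to the integral. The bracket is therefore at most $1$ plus a negligible quantity. By \eqref{Xup}, the integral \eqref{far} exceeds $\E X^2$ by at most a negligible amount.
\end{proof}

By \eqref{Xlow}, Lemma \ref{lem_var} and Chebyshev's inequality,
\[
\Q(Y=0)\le N^{-a}+N^{2C_a+C}e^{-h}.
\]
This is at most $2N^{-a}$ when $B$ is large. As $a$ is arbitrary and $1/\beta_*=O(\mu^{1/\alpha})$, Theorem \ref{thm_value} is proved.

\section{Comparison with the planted landscape}\label{sec_plant}

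\subsection{Choice of the noise}

Fix $(\beta,\chi)\in{\cal R}$ with
\be
\Phi(\beta,\chi)+\beta e_*\le1/N. \label{choice}
\ee
A grid search finds such a pair in polynomial time. By \eqref{Phias}, $\chi=\chi_0+o(1)$. Write $J=J(\beta,\chi)$ and $L_1=2(1+2\chi_0)L$.

\begin{lemma}\label{lem_dec}
There is a probability density $f_0$, samplable in polynomial time, such that $f=f_0*\gamma_{1/2}$ has the following properties.
\begin{enumerate}
\item[(a)] The function $\log(f/\gamma_1)$ and its first two derivatives are $o(1)$, uniformly on $\R$.
\item[(b)] The function $\log(f*\gamma_\chi)(y)+\beta\phi_\chi(y/\sqrt\beta)+\log(2\pi\sqrt\beta J)$ and its derivative are negligible, uniformly on $|y|\le L_1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app_dec}. The relation in (b) is known in high-dimensional regression, where it determines the optimal loss function for a given noise \cite{BBEY,AG}. We use it in the opposite direction: the loss $\phi$ is given, and we solve for the noise.

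\subsection{Weight of a basin}

Let $x$ be a critical point of $\cH$ with $u=u(x)\in\cC$. Put
\[
v=\sqrt\beta\,u,\qquad p=\sqrt\beta\sin u,\qquad G_l(t)=f(v_l+t)e^{p_lt}.
\]
Substitute $x^*=x+d/\sqrt\beta$ in \eqref{W}, and keep one term of each sum over $n$. Since $x$ is critical, $-\mu\sqrt\beta\,x\cdot d=p\cdot Kd$. In the variable $d$, the density of ${\cal W}$ is therefore at least
\be
\Big(\frac{\mu}{2\pi}\Big)^{N/2}e^{-\beta\mu|x|^2/2}\,e^{-\mu|d|^2/2}\prod_l2\pi\sqrt\beta\,G_l(k_l\cdot d). \label{dens}
\ee

The point $y_l=v_l+\chi p_l$ satisfies $|y_l|\le L_1$. At this point the function $\beta\phi_\chi(\cdot/\sqrt\beta)$ has value $\beta\phi(u_l)+\chi p_l^2/2$ and derivative $p_l$. Lemma \ref{lem_dec}(b) gives, with negligible $\varepsilon_l$ and $\varepsilon_l'$,
\begin{align}
\E\,G_l(\sqrt\chi\,\z)&=e^{\chi p_l^2/2}(f*\gamma_\chi)(y_l)=(1+\varepsilon_l)\frac{e^{-\beta\phi(u_l)}}{2\pi\sqrt\beta J}, \label{G0}\\
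\frac{\E[\z\,G_l(\sqrt\chi\,\z)]}{\E\,G_l(\sqrt\chi\,\z)}&=\sqrt\chi\,\big[p_l+(\log(f*\gamma_\chi))'(y_l)\big]=\varepsilon_l'. \label{G1}
\end{align}
These identities are the reason for the choice of $f$. The first makes the mean weight of a basin depend on its energy alone. The second removes the effective random field inside the basin.

For $q\in[\chi,\chi+1/N]$ define
\[
F_{l,q}(z)=\frac{G_l(\sqrt q\,z)}{\E\,G_l(\sqrt q\,\z)},\qquad
\bar Z(u,K)=N\int_\chi^{\chi+1/N}dq\int d{\bf n}\prod_lF_{l,q}(\sqrt N\,k_l\cdot{\bf n}),
\]
where $d{\bf n}$ is the uniform probability measure on the unit sphere of $\R^N$. We have
\be
\log G_l(t)={\rm const}-t^2/2+(p_l-v_l)t+\log(f/\gamma_1)(v_l+t),\qquad |p_l-v_l|\le CL^3/\beta=o(1). \label{logG}
\ee
It follows that replacing $\chi$ by $q$ changes the left-hand side of \eqref{G0} by a factor $1+O(1/N)$, and that of \eqref{G1} by $O(1/N)$.

In polar coordinates $d=\sqrt{Nq}\,{\bf n}$, the measure $(\mu/2\pi)^{N/2}$ times Lebesgue measure becomes
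\be
c_N(e\mu q)^{N/2}\frac{dq}{q}\,d{\bf n},\qquad c_N=\frac{(N/2e)^{N/2}}{\Gamma(N/2)}\asymp\sqrt N, \label{polar}
\ee
with $\Gamma$ here the Gamma function. Integrating \eqref{dens} over the shell $\chi\le q\le\chi+1/N$ and using \eqref{choice}, we obtain
\be
{\cal W}\big(|x^*-x|^2\le3\chi_0N/\beta\big)\gtrsim e^{-\beta\cH(x)-N\Phi(\beta,\chi)}\bar Z(u,K)\gtrsim e^{-\beta(\cH(x)-Ne_*)}\bar Z(u,K). \label{basin}
\ee

It remains to show that $\bar Z$ is rarely small. Let $F_*(z)=\sqrt{1+\chi_0}\,e^{-\chi_0z^2/2}$. The next lemma is proved in Appendix \ref{app_neg}.

\begin{lemma}\label{lem_neg}
For $1\le l\le M$ let $F_l=F_*e^{\vartheta_l}$ be deterministic functions such that, uniformly in $l$,
\[
\E F_l(\z)=1,\qquad |\E[\z F_l(\z)]|\le C/N,\qquad |\vartheta_l(0)|+|\vartheta_l'(0)|+\sup|\vartheta_l''|=o(1).
\]
Put $Z(K)=\int d{\bf n}\prod_lF_l(\sqrt N\,k_l\cdot{\bf n})$. There are constants $\lambda,C'>0$ such that $\E Z(K')^{-\lambda}\le C'$ for every contraction $K'$.
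\end{lemma}

\subsection{Proof of Theorem \ref{thm_plant}}

For fixed $u\in\cC$ and $q$, the functions $F_{l,q}$ satisfy the hypotheses of Lemma \ref{lem_neg}. This follows from \eqref{G1}, \eqref{logG} and Lemma \ref{lem_dec}(a). By Jensen's inequality in $q$, we get $\E\bar Z(u,K')^{-\lambda}\le C'$ uniformly in $u\in\cC$.

By Theorem \ref{thm_value} we can choose $B$ so that, with probability at least $1-N^{-a-1}$, all low points have energy less than $E_1=Ne_*+BL/\beta_*$, and $E_1-\min\cH=o(1)$.

Call a local minimum \emph{bad} if $u\notin\cC$, or if $u\in\cC$ and $\bar Z(u,K)<N^{-A}$. Apply \eqref{KR} at $\beta_*$, with $\Gamma$ the indicator of being bad. By Cauchy--Schwarz and Lemmas \ref{lem_det} and \ref{lem_lap}, the mean number of bad minima of energy at most $E_1$ is at most $N^{B+C-\lambda A/2}$ plus a negligible term. Choose $A$ so large that this is less than $N^{-a-1}$. If there is no such minimum, \eqref{basin} gives the required lower bound on ${\cal W}$ at every local minimum of energy at most $E_1$.

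Now let $x'$ be any low point. Minimising $\cH$ over the connected component of $\{\cH\le E_1\}$ containing $x'$ gives a local minimum $x$, with $u(x)\in\cC$. We may assume $c\le\smin\le\|K\|\le C$. Then $\nabla^2\cH\succeq K^TK/2$ on a ball of small constant radius around $x$. On the boundary of that ball $\cH\ge\cH(x)+c'>E_1$, so the component lies inside the ball. Thus $|x'-x|\le1\le\mu^{1/(2\alpha)}\sqrt N$, and the bound for $x'$ follows after increasing $C$. \qed

\section{Reduction from continuous learning with errors}\label{sec_red}

\subsection{Proof of Theorem \ref{thm_hard}}

Take $\beta$ and $f_0$ from Theorem \ref{thm_plant}. For small $c$, condition \eqref{params} implies $\omega^2\le1/(4\beta\mu)$ and $\sigma^2\le1/(2\beta)$. Given samples $(a_l,b_l)$, $1\le l\le M$, the test proceeds as follows.

\begin{enumerate}
\item Draw $R>0$ so that $\beta\mu NR^2$ is chi-square with $N$ degrees of freedom. If $R^2<1/(4\beta\mu)$, reject. This has probability at most $e^{-cN}$.
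\item Extend each $a_l$ to a standard Gaussian vector $\tilde a_l\in\R^N$. Draw a Haar orthogonal matrix $O$ and set $k_l=O\tilde a_l/\sqrt N$. Let $U$ be the span of the first $n+1$ columns of $O$.
\item Draw independent $v_l^0$ with density $f_0$ and independent standard normal $\z_l'$. Set
\[
\theta_l=-b_l-\sqrt{R^2-\omega^2}\;\tilde a_{l,n+1}+\beta^{-1/2}v^0_l+\sqrt{\tfrac1{2\beta}-\sigma^2}\;\z_l'\pmod{2\pi}.
\]
\item Run the algorithm on $(K,\theta)$. Accept if the projection of its output ${\bf n}$ on $U$ has length at least $\epsilon/2$.
\end{enumerate}

By rotation invariance, $K$ has independent ${\cal N}(0,1/N)$ entries and is independent of $O$.

In the uniform case, $\theta$ is uniform and independent of $(K,O)$. So ${\bf n}$ is independent of the uniformly random subspace $U$, whose dimension is $o(N)$. The test accepts with probability at most $e^{-c_\epsilon N}$, for some $c_\epsilon>0$.

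In the structured case, put
\[
x^*=\sqrt N\,O\big(\omega w,\sqrt{R^2-\omega^2},0,\dots,0\big)\in U.
\]
Then $(K,\theta,x^*)$ has the planted law \eqref{planted} with $f=f_0*\gamma_{1/2}$, apart from the event on which step 1 rejects. Apply Theorem \ref{thm_plant} with exponent $a+1$. The planted law is $\Q(dK,d\theta){\cal W}(dx^*)$, and the algorithm sees only $(K,\theta)$. So with probability at least
\[
N^{-C}(N^{-a}-N^{-a-1})-e^{-cN},
\]
step 1 does not reject, and there is a low point $x$ with
\[
|{\bf n}\cdot x|\ge\epsilon|x|,\qquad |x-x^*|\le C\mu^{1/(2\alpha)}\sqrt N\le C'\sqrt\mu\,|x^*|.
\]
On this event $|{\bf n}\cdot x^*|\ge\epsilon|x^*|/2$. As $x^*\in U$, the test accepts. \qed

\subsection{Proof of the Corollary}

Take $n=\lfloor\mu^{-(\bar\alpha-1)/(3\bar\alpha)}\rfloor$ and $b=2/(\bar\alpha-1)$. Then $n\le N^{1/3}$, and $\omega=n$ and $\sigma=n^{-b}$ satisfy \eqref{params} for large $N$.

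In case (i), every large integer $n$ arises from some $N$ that is polynomial in $n$. Theorem \ref{thm_hard} and the theorem of Ref.~\onlinecite{BRST} give the claim.

In case (ii), take $\delta$ from (S) and choose $C_1\ge C_0$ so that $n^\delta\ge(\log N)^2$. If the algorithm succeeded with probability at least $N^{-a}$ for infinitely many $N$, Theorem \ref{thm_hard} would give circuits of size $N^{O(1)}$ and advantage $N^{-O(1)}$ for infinitely many $n$. This contradicts (S). \qed

\section{Conclusion}\label{sec_conc}

For $\alpha N$ unit-amplitude plane waves with $\alpha>1$, confined weakly as in \eqref{regime}, the two basic questions about the deepest minimum have opposite answers. Its value is given by a two-parameter variational formula, up to an additive error that tends to zero. Its direction is at least as hard to find as CLWE is to solve. The reduction treats the algorithm as a black box and needs no stability assumption on it.

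Several questions remain open. We do not treat fixed $\mu$. There a typical minimum lies only $O(\sqrt N)$ from the origin, the phases at different minima remain correlated, and the estimate of \eqref{far} no longer applies. Our hardness result concerns points within $\mu^{1/\alpha}\log N$ of the minimum, so it does not determine the lowest energy \emph{density} that efficient algorithms can reach. It would also be interesting to find the limiting law of the ground-state fluctuations, and to include random amplitudes and the limit $\alpha\to\infty$ relevant to Berry's random waves.

\appendix

\section{Moments of the Hessian determinant}\label{app_det}

We prove Lemma \ref{lem_det}, first for $K'=K$. Write $s_l=\psi''(u_l)=1+o(1)$. The function $\log D_q$ is convex in $\log q$, with derivative
\be
N(\mu q-1)+\sum_l\frac{qs_l}{1+qs_l}. \label{dD}
\ee
This derivative is at most $-cN$ at $q=\chi_0/2$ and at least $cN$ at $q=2\chi_0$. Between these points the second derivative is at least $cN$.

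The Gram determinant of $j\le N$ rows of $K$ has mean $N!/((N-j)!N^j)$. Expand $\Delta$ in such determinants, and write $[q^N]$ for the coefficient of $q^N$. This gives
\[
\E\Delta=\frac{N!}{N^N}\,[q^N]\;e^{N\mu q}\prod_l(1+qs_l)\le3\sqrt N\,D,
\]
since all coefficients of the series are non-negative. Next write $\Delta^{-1/2}$ as a Gaussian integral over $\R^N$, average over $K$, and pass to polar coordinates. With $c_N$ as in \eqref{polar},
\[
\E\Delta^{-1/2}=c_N\int_0^\infty D_q^{-1/2}\,\frac{dq}q\le C\sqrt N\,D^{-1/2}.
\]
By Jensen's inequality, the two bounds imply $|\E\log\Delta-\log D|\le C\log N$.

The gradient of $\log\Delta$ is $2SK(\mu I+K^TSK)^{-1}$. Its squared Hilbert--Schmidt norm is at most $4\,{\rm Tr}(\mu I+K^TSK)^{-1}\le8N/(\mu+\smin^2)$. Lemma \ref{lem_conc} now proves the claim for $K$.

The quadratic forms $\mu I+K^TSK$ and $\mu I+K'^TSK'$ agree on the hyperplane orthogonal to $K^T\hat g$. Both have their eigenvalues in $[\mu,\mu+\|K\|^2]$. By taking Schur complements, their determinants differ by a factor at most $1+\|K\|^2/\mu\le1+N\|K\|^2$. The general case follows by Cauchy--Schwarz. \qed

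\section{The one-point integral}\label{app_lap}

We prove Lemma \ref{lem_lap}. Let $\chi$ minimise $\Phi(\beta,\cdot)$. For $q>0$ consider the one-dimensional weight
\[
\frac1{2\pi}\,e^{-\beta\varphi(u)-\beta q\varphi'(u)^2/2}\,(1+\chi\psi''(u)).
\]
Let $I(q)$ be its integral over $[-\ell,\ell]$, and let $\E_q$ be the normalised average over that interval. Both are the same for $\varphi=\phi$ and $\varphi=\psi$. We need three facts.

First, $\beta\ell^4=o(1)$. So under $\E_q$ the variable $\sqrt{\beta(1+q)}\sin u$ has density $(1+o(1))\gamma_1$ on its support, which contains $[-L/2,L/2]$. This holds uniformly in $q>0$. In particular $I(q)\asymp(\beta(1+q))^{-1/2}$.

Second, the integral of the weight outside $[-\ell,\ell]$ is at most $Ce^{-cL^2}(1+q)^{-1/2}$. This is because $\beta\varphi\ge cL^2$ there, and $\varphi'$ has only simple zeros. So this integral is a negligible multiple of $I(q)$, uniformly in $q$.

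Third, for $|u|\le\ell$ and $y=u+\chi\sin u$ we have $\phi_\chi(y)=\phi(u)+\frac\chi2\sin^2u$ and $\partial_\chi\phi_\chi(y)=-\frac12\sin^2u$. Hence $I(\chi)/J(\beta,\chi)-1$ is negligible. The condition $\partial_\chi\Phi=0$, followed by an integration by parts, gives up to negligible errors
\be
1-\mu\chi=\alpha\chi\,\E_\chi[\beta\sin^2u]=\alpha\,\E_\chi\Big[\frac{\chi\cos u}{1+\chi\cos u}\Big]. \label{stat}
\ee

For the upper bound, use $D\le D_\chi$ and the identity $t^{-N/2}=c_N\int_0^\infty(eq)^{N/2}e^{-Nqt/2}dq/q$ with $t=\mu+\beta|\varphi'(u)|^2/N$. We obtain
\[
\cM^\varphi_\beta(\cC)\le c_N\int_0^\infty e^{N\Psi(q)}\frac{dq}{q},\qquad
\Psi(q)=\frac{1+\log(q/\mu)-\mu q}2+\mu\chi-1-\log\chi+\alpha\log I(q).
\]
By the second fact, $\cM^\varphi_\beta(\Omega\setminus\cC)$ is at most a negligible multiple of the same integral. By the third, $\Psi(\chi)-\Phi(\beta)$ is negligible. Moreover
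\[
2q\Psi'(q)=1-\mu q-\alpha q\,\E_q[\beta\sin^2u].
\]
By the first fact, this is at least $c$ for $q\le\chi_0/2$ and at most $-c$ for $q\ge2\chi_0$. Between these points its derivative is $-\alpha/(1+q)^2+o(1)<0$. By \eqref{stat} it is negligible at $q=\chi$. Therefore $\int e^{N\Psi}dq/q\le Ce^{N\Phi(\beta)}$.

For the lower bound, use $t^{-N/2}\ge(e\chi)^{N/2}e^{-N\chi t/2}$ to get
\[
\cM^\varphi_\beta(\cC)\ge e^{N\Psi(\chi)}\,\E_\chi^{\otimes M}[D/D_\chi].
\]
Under this product measure, the derivative \eqref{dD} at $q=\chi$ has negligible mean by \eqref{stat}, and variance at most $M$. It is therefore $O(\sqrt N)$ with probability at least $1/2$. On that event $D\ge cD_\chi$, by the bounds following \eqref{dD}. \qed

\section{Running the heat equation backwards}\label{app_dec}

We prove Lemma \ref{lem_dec}. The map $u\mapsto u+\chi\sin u$ has an analytic inverse on a fixed disc around $0$. So $\phi_\chi$ extends analytically to such a disc, where it equals $y^2/(2(1+\chi))+O(|y|^4)$. The function
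\[
r(y)=\exp\Big(\frac{y^2}{2(1+\chi)}-\beta\phi_\chi(y/\sqrt\beta)\Big)=1+\sum_{k\ge4}r_ky^k
\]
is therefore analytic and bounded for $|y|\le\beta^{1/4}$, and $|r_k|\le C\beta^{-k/4}$. Let $\tilde r$ be its Taylor polynomial of degree $\lceil L\rceil$. On $|y|\le L_1$, the difference $r-\tilde r$ and its derivative are at most $(CL\beta^{-1/4})^{L}$, which is negligible.

Set $b=1/(2(1+\chi))$ and $b_1=\sqrt{b(\chi+1/2)}$. For any function $P$ of polynomial growth,
\be
\big((\gamma_{1/2}P)*\gamma_{\chi+1/2}\big)(y)=\gamma_{1+\chi}(y)\,\E P(by+b_1\z). \label{conv}
\ee
Choose the real polynomial $P(v)=\E\,\tilde r\big((v+ib_1\z')/b\big)$. Since $\E(\z+i\z')^k=0$ for $k\ge1$, we have $\E P(by+b_1\z)=\tilde r(y)$. Also
\be
|P(v)-1|\le C\sum_{k=4}^{\lceil L\rceil}\big(C\beta^{-1/4}(|v|+\sqrt L)\big)^k. \label{Pbound}
\ee
Let $\tilde P=P$ on $|v|\le\beta^{1/8}$ and $\tilde P=1$ elsewhere. Then $\sup|\tilde P-1|=o(1)$. Define $f_0=\gamma_{1/2}\tilde P/c_0$, where $c_0=1+o(1)$ is the normalising constant. The coefficients of $P$ are obtained by operations on truncated power series, and $f_0$ can be sampled by rejection from $\gamma_{1/2}$.

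We have $f(v)/\gamma_1(v)=\E\tilde P((v+\z)/2)/c_0$. Derivatives in $v$ can be moved onto the Gaussian density, which proves (a).

For $|y|\le L_1$, the event $|by+b_1\z|>\beta^{1/8}$ has probability at most $e^{-c\beta^{1/4}}$. By \eqref{Pbound}, $P(by+b_1\z)$ has a bounded fourth moment. So by H\"older's inequality, replacing $P$ by $\tilde P$ changes $\E P(by+b_1\z)$ and its $y$-derivative by negligible amounts. By \eqref{conv}, the function in (b) is thus a constant plus a function that is negligible together with its derivative.

To identify the constant, note that $f*\gamma_\chi$ is a probability density on $\R$, and $e^{-\beta\phi_\chi(y/\sqrt\beta)}/(2\pi\sqrt\beta J)$ is one on $|y|\le\pi\sqrt\beta$. Both have negligible mass outside $|y|\le L_1$. Hence the constant is negligible. \qed

\section{Negative moments of the basin weight}\label{app_neg}

We prove Lemma \ref{lem_neg}. We add the waves one at a time, as is done for the constraints of the symmetric perceptron in Ref.~\onlinecite{SS}, and let the exponent of the negative moment decrease slowly.

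Write $z_l=\sqrt Nk_l\cdot{\bf n}$ and $Z_m=\int d{\bf n}\prod_{l\le m}F_l(z_l)$. Let $\langle\cdot\rangle_m$ be the associated Gibbs average, and let $r={\bf n}\cdot{\bf n}'$ be the overlap of two independent samples from it.

\medskip
\noindent{\it Overlaps.} Let $\Upsilon_l(r)=\E F_l(\z)F_l(r\z+\sqrt{1-r^2}\,\z')$. For $F_*$ in place of $F_l$ this equals $(1-r^2/\alpha^2)^{-1/2}$, because $\chi_0/(1+\chi_0)=1/\alpha$. The hypotheses imply $\E(F_l(\z)-F_*(\z))^2=o(1)$. Expanding in Hermite polynomials, we find
\be
\Upsilon_l(r)\le(1-r^2/\alpha^2)^{-1/2}+o(1)\,r^2+C/N^2. \label{kernel}
\ee
We have $(1-r^2/\alpha^2)^{-M/2}\le(1-r^2)^{-N/(2\alpha)}$. The overlap of two uniform unit vectors has density at most $C\sqrt N(1-r^2)^{(N-3)/2}$. Since $\alpha>1$, for a small $c>0$ the quantity $R_m=Z_m^2\langle e^{cNr^2}\rangle_m$ satisfies $\E R_m\le C$ for all $m\le M$. Furthermore
\be
\frac1N\le\langle r^2\rangle_m\le\frac1{cN}\log\frac{R_m}{Z_m^2}. \label{overlap}
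\ee
The upper bound is Jensen's inequality. The lower bound holds because $\langle r^2\rangle_m$ is the squared Hilbert--Schmidt norm of $\langle{\bf n}{\bf n}^T\rangle_m$, which has trace one.

\medskip
\noindent{\it One step.} Condition on the first $m$ rows of $K$. Put $\xi=Z_{m+1}/Z_m=\langle F_{m+1}(z_{m+1})\rangle_m$ and $Q=\langle z_{m+1}^2\rangle_m$. Then $\E\xi=1$, and $\E(\xi-1)^2\le C\langle r^2\rangle_m$ by \eqref{kernel} and \eqref{overlap}. The Gaussian quadratic form $Q$ satisfies $\E(Q-1)^4\le C\langle r^2\rangle_m^2$ and $\E e^{Q/4}\le\sqrt2$. Since $F_{m+1}(z)\ge ce^{-Cz^2}$, Jensen's inequality gives $\xi\ge ce^{-CQ}$.

For a small constant $\lambda_0$ and all $0<\lambda\le\lambda_0$, we claim that
\[
\xi^{-\lambda}\le1-\lambda(\xi-1)+C\lambda\big[(\xi-1)^2+(Q-1)^2e^{Q/8}\big].
\]
If $\xi$ exceeds a small constant, this is Taylor's formula. Otherwise $Q>2$, and $\xi^{-\lambda}-1\le\lambda\xi^{-\lambda}\log(1/\xi)\le C\lambda Qe^{C\lambda Q}$, which proves the claim. Taking the conditional mean and using \eqref{overlap}, we obtain, for a constant $b$ independent of $\lambda$,
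\[
\E\xi^{-\lambda}\le1+C\lambda\langle r^2\rangle_m\le(R_m/Z_m^2)^{b\lambda/N}.
\]

\medskip
\noindent{\it Iteration.} Starting from $\lambda_0$, define $1/\lambda_{m+1}=(1+2b/N)/\lambda_m+b/N$. Write $\|\cdot\|_\lambda=(\E|\cdot|^\lambda)^{1/\lambda}$. The last bound and H\"older's inequality give
\[
\|Z_{m+1}^{-1}\|_{\lambda_{m+1}}\le\big\|Z_m^{-(1+2b/N)}R_m^{b/N}\big\|_{\lambda_{m+1}}\le\|Z_m^{-1}\|_{\lambda_m}^{1+2b/N}\,C^{b/N}.
\]
We have $Z_0=1$ and $M=O(N)$. Hence $\lambda_M\ge c$ and $\|Z_M^{-1}\|_{\lambda_M}\le C$. This proves the lemma for $K'=K$.

\medskip
\noindent{\it Contractions.} Put $\eta_1=\sum_l\hat g_lz_l$ and $\eta_2=\sum_l\hat g_l(\log F_l)'(z_l)$. Passing from $K$ to $K'$ replaces $z_l$ by $z_l-\kappa\eta_1\hat g_l$. As $(\log F_l)''$ is bounded, this lowers $\sum_l\log F_l(z_l)$ by at most $C(\eta_1^2+\eta_2^2)$.

Under the product of the densities $F_l\gamma_1$, the $z_l$ are independent. The variables $z_l$ and $(\log F_l)'(z_l)$ are uniformly subgaussian, and both have mean $\E[\z F_l(\z)]=O(1/N)$. So for small $c$, the quantity $R'=Z_M\langle e^{c(\eta_1^2+\eta_2^2)}\rangle_M$ has bounded mean. Two applications of Jensen's inequality give
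\[
Z(K')\ge Z_M\,e^{-C\langle\eta_1^2+\eta_2^2\rangle_M}\ge Z_M\,(Z_M/R')^{C/c}.
\]
By Cauchy--Schwarz, $\E Z(K')^{-\lambda}$ is bounded for a sufficiently small constant $\lambda>0$. \qed

\end{document}
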